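# Strategic Buying When Only the Price Distribution and a Mixing Rate Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buying agent must time one purchase within a finite shopping window. Fu and Hu (2026) solve this problem when prices are redrawn independently from a distribution $H$ at Poisson rate $\lambda$, and leave richer dynamics open. We keep these two inputs and discard the redraw model. The price may be any right-continuous function of a hidden, time-inhomogeneous Markov state, provided that it has law $H$ at all times and the state's correlations decay at rate at least $\lambda$. For every $H$, we prove a surplus guarantee for *band policies*, which wait above one price, buy below another, and buy at a random time in between. If the prices below the valuation have a positive log-concave density and total probability at most $1/4$, a band policy given by one ordinary differential equation is exactly max-min optimal. If only some lower tail of $H$ has such a density, it is optimal up to a fixed shift of the window length. Under the same tail condition and up to a fixed shift, it earns at least the Poisson optimum for a window $0.5968\ldots$ times as long, and this constant is sharp. For uniform prices and long windows, it strictly outperforms every smooth monotone threshold rule in the worst case.

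## 1. Introduction

A software agent that shops for a consumer has to decide when the posted price is low enough. The answer depends on how prices move, and this is hard to learn. A price history shows how often each price occurs and gives some indication of how long deviations persist. It rarely identifies the mechanism behind the changes, which may involve inventories, competitors, and promotion calendars that the agent cannot see.

Fu and Hu (2026) offer the agent three models. Their stationary and Bayesian models assume that prices are redrawn at Poisson times, independently given the price distribution. Their robust model uses only price bounds. An agent that trusts the price distribution but doubts the redraw mechanism fits none of the three. Fu and Hu name autoregressive and contextual dynamics, substitute products, and stock-outs as open directions. We ask what an agent can guarantee across all such dynamics at once.

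We give the agent the price distribution $H$ and a mixing rate $\lambda$. The price is a function of an unobserved Markov state, and any two functions of the state taken $\Delta$ time units apart have correlation at most $e^{-\lambda\Delta}$. The Poisson model belongs to this class. So do autoregressive prices, regime-switching prices with stock-outs, and the best offer among independent substitutes.

Our first result holds for every $H$. A threshold rule in the Poisson model profits when the price jumps far below the threshold, and other dynamics can remove that benefit. We therefore replace the threshold by a band $(a,b)$, inside which the agent buys at a rate proportional to $(b-p)/(p-a)$. We prove a surplus guarantee for this policy over the whole class.

Our main result is that the guarantee cannot be improved when the prices below the valuation have a positive log-concave density and total probability at most $1/4$. With $s$ denoting the time left, the optimal band solves

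$$
b'(s)=-\frac{\lambda}{\mathbb P(P\ge b)}\,\max_{a<b}\frac{\operatorname{Var}\big(\min\{b,\max\{a,P\}\}\big)}{b-a},\qquad P\sim H .
$$

We construct a price process on which no agent does better, even one that knows the dynamics and sees the hidden state. For any valuation, a log-concave density on some lower tail gives optimality up to a shift of the window length, and the shift does not grow with the window.

Finally, we measure what the redraw assumption is worth. Under the tail condition and up to a fixed shift, dropping it costs at most about 40% of the shopping window. This bound is sharp. Table 1 gives the comparison for uniform prices.

**Table 1. Expected price for $H$ uniform on $[0,1]$, valuation 1, and window $T\to\infty$**

| Price dynamics | Purchase policy | Expected price |
|---|---|---|
| Poisson redraws | Optimal threshold (Fu and Hu 2026) | $(2+o(1))/(\lambda T)$ |
| Worst case in our class | Any smooth monotone threshold | at least $(4-o(1))/(\lambda T)$ |
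| Worst case in our class | Band policy (asymptotically optimal) | $(8/3+o(1))/(\lambda T)$ |

## 2. Literature Review

The closest work is Fu and Hu (2026), whose purchase-timing problem we adopt. Their stationary threshold equation is a sticky-price counterpart of the asset-selling equation of Karlin (1962). Their robust analysis, like that of El-Yaniv et al. (2001), uses a gradually improving price that ends in a sudden reversal. Our least favorable process has this shape too, but it must also reproduce a prescribed distribution and mixing rate. The use of martingales as hard stopping instances goes back at least to Hill and Kertz (1983).

A second stream studies stopping under dependence or partial information. Müller and Rüschendorf (2001) find the extreme stopping values when the marginals are fixed and dependence is unrestricted. With identical marginals, the minimum comes from a constant sequence, so waiting is worthless. Kühne and Rüschendorf (2003) obtain asymptotically optimal rules for weakly dependent sequences with a known law. Boshuizen and Hill (1992) treat independent rewards with known moments, and Kleer and Noordenbos (2025) assume that the law of the maximum is known.

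Prophet inequalities are available under linear correlations (Immorlica et al. 2020), Markov random fields (Livanos et al. 2024), and mixtures of i.i.d. sequences (Fischer and Schewior 2026). These are approximation ratios against an offline benchmark. We know of no earlier determination of the max-min stopping value for a given marginal and mixing rate.

Our methods come from the spectral theory of Markov processes. León and Perron (2004) and Fan et al. (2021) show that the chain that either stays put or resamples is extremal for Hoeffding-type bounds among chains with a given spectral gap. That chain is the discrete-time version of the Poisson model, and we show that the Poisson model is not extremal for stopping. Our energy estimate for the surviving probability mass adapts the Feynman–Kac estimate of Wu (2000). Changing a generator by an antisymmetric term while keeping its symmetric part is a familiar device in sampling (Hwang et al. 2005). We use it to construct the adversary.

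## 3. Purchase-Timing Environment

**Decision primitives.** The window is $[0,T]$ and the valuation is $v$. The posted price $P_t\in[0,\infty]$ has right-continuous paths, with $\infty$ representing a stock-out. A policy chooses a time $\tau\le T$ using the prices seen so far and private randomization. It earns $(v-P_\tau)^+=v-\min\{P_\tau,v\}$. We write $s=T-t$ for the time left.

Throughout, $P$ has distribution $H$, and

$$
\bar H(b)=\mathbb P(P\ge b),\qquad p_L=\inf\operatorname{supp}H,\qquad \bar v=\min\{v,\sup\operatorname{supp}H\}.
$$

We assume $p_L<\bar v$, since timing is otherwise irrelevant.

**Information regime.** The agent knows $H$, a number $\lambda>0$, and the following.

**Assumption 1 (Mixing Prices).** *There are a Markov process $X$ on a standard Borel space and measurable maps $p_t$ with $P_t=p_t(X_t)$, such that:*

*(i) $P_t\sim H$ for every $t$;*

*(ii) $\operatorname{Corr}(\varphi(X_t),\psi(X_{t'}))\le e^{-\lambda(t'-t)}$ for all $t<t'$ and all square-integrable, nondegenerate $\varphi(X_t)$ and $\psi(X_{t'})$.*

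Let $\mathcal C(\lambda,H)$ be the class of these processes. The state need not be observable, reversible, or time-homogeneous. The class contains the following models whenever their price marginal is $H$.

- The Poisson model of Fu and Hu (2026) with rate $\lambda$, started from $H$.
- Any continuous function of a stationary Ornstein–Uhlenbeck process with mean-reversion rate at least $\lambda$ (Gebelein 1941).
- Any function of a stationary finite-state chain whose symmetrized generator has spectral gap at least $\lambda$.
- The effective price $\min_i(P^i_t+v-v_i)$ of independent substitutes with valuations $v_i\le v$, each satisfying Assumption 1 with its own marginal. Condition (ii) holds because the maximal correlation of independent pairs is the largest of the individual maximal correlations (Witsenhausen 1975).

Outside the Poisson model, $\lambda$ can be much smaller than the frequency of price changes.

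**Performance criteria.** Define

$$
\underline V(T)=\sup_{\text{policies}}\ \inf_{\mathcal C(\lambda,H)}\mathbb E(v-P_\tau)^+,
\qquad
\overline V(T)=\inf_{\mathcal C(\lambda,H)}\ \sup_{\tau}\mathbb E(v-P_\tau)^+ .
$$

In $\overline V$, the time $\tau$ ranges over all stopping times of $X$, so the agent knows the dynamics and sees the state. Clearly $\underline V\le\overline V$.

## 4. Buying Under Unknown Price Dynamics

This section introduces band policies, selects the best band, and constructs the matching adversary. All proofs are in the E-Companion.

### 4.1. Band Policies

For $a<b$, let

$$
z_{a,b}(p)=\min\Big\{1,\frac{(p-a)^+}{b-a}\Big\},\qquad
Q(a,b)=(b-a)\operatorname{Var}z_{a,b}(P)=\frac{\operatorname{Var}\big(\min\{b,\max\{a,P\}\}\big)}{b-a}.
$$

**Definition 1 (Admissible Schedule).** A pair of non-increasing functions $a(s)<b(s)$ on $[0,T]$ is *admissible* if $a$ is Lipschitz, $b$ is absolutely continuous, $b(0)=\bar v$, and

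$$
\bar H(b(s))\,|b'(s)|\le\lambda\,Q(a(s),b(s))\quad\text{for almost every }s. \tag{1}
$$

**Definition 2 (Band Policy).** Given an admissible schedule, write $z_s=z_{a(s),b(s)}$ and

$$
\gamma(s)=2\lambda\,\mathbb Ez_s(P)+\frac{|a'(s)|}{b(s)-a(s)} .
$$

At time $0$, the agent buys with probability $1-z_T(P_0)$. Afterward, it buys at rate

$$
r(s,p)=\begin{cases}0,&p\ge b(s),\\[2pt] \gamma(s)\,\dfrac{b(s)-p}{p-a(s)},&a(s)<p<b(s),\\[6pt] \infty,&p\le a(s).\end{cases}
$$

That is, it stops at the infimum of the times $t$ at which $\int_0^t r(T-t',P_{t'})\,dt'$ exceeds an independent unit exponential variable. If there is no such time, it stops at $T$.

**Proposition 1 (Surplus Guarantee).** *For every $H$, every admissible schedule, and every process in $\mathcal C(\lambda,H)$, the band policy earns at least $v-\mathbb E\min\{P,b(T)\}$.*

The consumer thus does at least as well as if she could choose between the opening price and a guaranteed price $b(T)$. Condition (1) says how fast the guaranteed price can fall as the window lengthens. No regularity of $H$ is needed, so the result covers discrete price distributions.

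### 4.2. Max-Min Optimal Policy

Condition (1) suggests choosing $a$ to maximize $Q(a,b)$. We analyze this choice under the following condition.

**Assumption 2 (Regular Lower Tail).** *There is $q\in(p_L,\bar v]$ with $\mathbb P(P<q)\le1/4$ such that the restriction of $H$ to $[p_L,q)$ has a density $h$ that is positive and log-concave on $(p_L,q)$.*

Nothing is assumed about $H$ at or above $q$. Every distribution with a log-concave density satisfies the assumption, for every valuation.

**Lemma 1 (Best Band).** *Under Assumption 2, the following hold for $b\in(p_L,q]$.*

*(i) $Q(\cdot,b)$ has a unique maximizer $a^*(b)$, which lies in $(p_L,b)$. The map $a^*$ is non-decreasing, and it is Lipschitz on compact subsets of $(p_L,q]$.*

*(ii) For $a^*(b)<p<b$, the number $\alpha_b(p):=-\partial_a^2Q(p,b)\big/\big(2\bar H(b)h(p)\big)$ lies in $[0,1]$.*

Set $a^*(b)=a^*(q)$ for $b>q$. Let $b^*$ be the decreasing solution of

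$$
b'(s)=-\lambda\,\frac{Q(a^*(b),b)}{\bar H(b)},\qquad b(0)=\bar v. \tag{2}
$$

Precisely, $b^*$ is the inverse of

$$
\sigma(x)=\int_x^{\bar v}\frac{\bar H(y)}{\lambda Q(a^*(y),y)}\,dy .
$$

Define

$$
V(T)=v-\mathbb E\min\{P,b^*(T)\},\qquad s_0=\sigma(q).
$$

The constant $s_0$ is finite, is proportional to $1/\lambda$, and does not depend on $T$.

**Theorem 1 (Max-Min Buying Policy).** *Under Assumption 2, the schedule $(a^*\circ b^*,b^*)$ is admissible, its band policy guarantees $V(T)$ on $\mathcal C(\lambda,H)$, and for every $T>0$,*

$$
V(T)\le\underline V(T)\le\overline V(T)\le V(T+s_0).
$$

*If Assumption 2 holds with $q=\bar v$, then $s_0=0$. In that case $\underline V(T)=\overline V(T)=V(T)$, and the band policy is exactly max-min optimal.*

The exact case covers two natural situations. In the first, $H$ has a log-concave density and the valuation is at most its lower quartile. In the second, the item sells at its highest, regular price at least three quarters of the time, and sale prices have a positive log-concave density up to that price. The policy is then exactly optimal for every valuation.

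### 4.3. Worst-Case Price Trajectories

In the Poisson model, jumps between two price levels are equally frequent in both directions. The adversary keeps their total frequency but redirects most of them upward. It then adds a downward drift to restore the distribution $H$.

**Definition 3 (Mixing Flash-Sale Process).** Let $p(x)=\inf\{p:\mathbb P(P\le p)\ge x\}$. Put $b_t=b^*(s_0+T-t)$ and $x_t=\mathbb P(P<b_t)$. For $0<x'<x<1$, set

$$
k_t(x,x')=\begin{cases}\alpha_{b_t}(p(x')),&x\ge x_t\text{ and }a^*(b_t)<p(x')<b_t,\\0,&\text{otherwise,}\end{cases}
\qquad k_t(x',x)=1-k_t(x,x').
$$

The state $X_0$ is uniform on $(0,1)$. From $x$, it jumps to $dx'$ at rate $2\lambda k_t(x,x')\,dx'$. Between jumps, it moves with velocity

$$
J_t(x)=2\lambda\int_0^x\!\!\int_x^1\big[k_t(x'',x')-k_t(x',x'')\big]\,dx''\,dx' .
$$

The price is $P_t=p(X_t)$.

**Lemma 2 (Adversarial Upper Bound).** *Under Assumption 2, this process belongs to $\mathcal C(\lambda,H)$, and $\min\{P_t,b_t\}$ is a submartingale in the filtration of $X$. Hence no stopping time earns more than $V(T+s_0)$.*

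Inside the band, the gain from the continuing markdown exactly offsets the risk that the sale ends. Below the band, the risk is at least as large as the gain. Proposition 1 and Lemma 2 supply the two sides of Theorem 1.

### 4.4. Extension: Time-Varying Price Distribution

Suppose that $P_t$ has a known law that changes with $t$, and keep Assumption 1(ii). Compute all moments at time left $s$ under the law of $P_{T-s}$. Put $w=b-a$ and $\beta=w\,(\mathbb Ez_s^2)^{1/2}$.

In Definition 1, take $b(0)=v$ and replace (1) by the requirements that $\beta$ be absolutely continuous, that $\mathbb Ez_s$ be bounded away from zero, and that

$$
\beta\beta'\ge w\,|a'|\,\mathbb Ez_s-\lambda w^2\operatorname{Var}z_s\quad\text{almost everywhere}. \tag{3}
$$

The proof of Proposition 1 uses the marginals only through these properties. The band policy therefore guarantees $v-\mathbb E\min\{P_0,b(T)\}$. We make no optimality claim for this extension.

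## 5. The Cost of Dependence

Let $V^{\mathrm P}(T)$ be the optimal surplus in the Poisson model started from $H$. By Proposition 1 of Fu and Hu (2026), $V^{\mathrm P}=v-b^{\mathrm P}$, where

$$
(b^{\mathrm P})'=-\lambda\,\mathbb E(b^{\mathrm P}-P)^+,\qquad b^{\mathrm P}(0)=\mathbb E\min\{P,v\}.
$$

That model is in our class, so $\overline V\le V^{\mathrm P}$. The next result bounds the loss in the other direction. Let

$$
\eta^*=\max_{x>0}\frac{2\,\big(1-(1+x)e^{-x}\big)}{x}=0.5968\ldots
$$

**Proposition 2 (Sharp Cost of Dependence).** *Under Assumption 2, for every $T>0$,*

$$
V\Big(T+s_0+\frac{9}{4\lambda}\Big)\ge V^{\mathrm P}(\eta^*T).
$$

*For each $\eta>\eta^*$, there is an instance satisfying Assumption 2 in which $\overline V(T+s)<V^{\mathrm P}(\eta T)$ for every fixed $s$ and all sufficiently large $T$.*

Consider any subclass of $\mathcal C(\lambda,H)$ that contains the Poisson model, such as the reversible, time-homogeneous, or piecewise-constant processes. Proposition 2 shows that the band policy is max-min optimal there too, up to the factor $\eta^*$ in window length and a fixed shift.

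**Example 1 (Uniform Distribution).** Let $H$ be uniform on $[0,1]$ and let $v=1$, so the agent always buys. As $b\downarrow0$,

$$
\max_aQ(a,b)=(1+o(1))\max_y\Big(by-\frac{2y^2}3\Big)=(1+o(1))\,\frac{3b^2}{8}.
$$

By (2) and Theorem 1, the best worst-case expected price is asymptotic to $8/(3\lambda T)$. In the Poisson model, the optimal expected price is $2/(4+\lambda T)$.

**Proposition 3 (Limits of Threshold Rules).** *In Example 1, consider a rule that buys when $P_t\le\theta(T-t)$, and otherwise at the deadline, where $\theta:[0,T]\to(0,1)$ is non-increasing and continuously differentiable. Its worst-case expected price over $\mathcal C(\lambda,H)$ is at least $(4-o(1))/(\lambda T)$ as $T\to\infty$, uniformly in $\theta$.*

This covers the Poisson-optimal threshold $\theta(s)=2/(4+\lambda s)$. In long windows, dependence can double the price that this rule pays. The band policy limits the increase to one third.

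## 6. Conclusion

The two market inputs of the stationary buying model support a surplus guarantee without independent redraws or Poisson timing. The policy that delivers it is a randomized band. Under a log-concave lower tail, one differential equation gives a band that is max-min optimal up to a fixed shift of the window. It is exactly optimal when that tail includes all prices below $\bar v$ and has probability at most $1/4$.

Three questions remain. We do not determine the exact value when $s_0>0$, and we do not claim that $1/4$ is the largest admissible constant. Our least favorable process is time-inhomogeneous, so the max-min value over time-homogeneous dynamics may be higher, within the limit set by Proposition 2. Finally, we take $H$ and $\lambda$ as known and do not analyze the error from estimating them.

## References

Bagnoli M, Bergstrom T (2005) Log-concave probability and its applications. *Econom. Theory* 26.

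Boshuizen FA, Hill TP (1992) Moment-based minimax stopping functions for sequences of random variables. *Stochastic Process. Appl.* 43.

Davis MHA (1984) Piecewise-deterministic Markov processes: A general class of non-diffusion stochastic models. *J. Roy. Statist. Soc. B* 46.

El-Yaniv R, Fiat A, Karp RM, Turpin G (2001) Optimal search and one-way trading online algorithms. *Algorithmica* 30.

Fan J, Jiang B, Sun Q (2021) Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Machine Learn. Res.* 22.

Fischer F, Schewior K (2026) Prophet inequalities for mixtures of i.i.d. random variables. arXiv:2611.34264.

Fu M, Hu M (2026) Strategic buying agents. arXiv:2607.04708.

Gebelein H (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21.

Hill TP, Kertz RP (1983) Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.* 278.

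Hwang C-R, Hwang-Ma S-Y, Sheu S-J (2005) Accelerating diffusions. *Ann. Appl. Probab.* 15.

Immorlica N, Singla S, Waggoner B (2020) Prophet inequalities with linear correlations and augmentations. *Proc. ACM EC*.

Karlin S (1962) Stochastic models and optimal policy for selling an asset. *Studies in Applied Probability and Management Science* (Stanford University Press).

Kleer P, Noordenbos D (2025) Bayesian optimal stopping with maximum value knowledge. arXiv:2507.03497.

Kühne R, Rüschendorf L (2003) Approximate optimal stopping of dependent sequences. *Theory Probab. Appl.* 48.

León CA, Perron F (2004) Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14.

Livanos V, Patton K, Singla S (2024) Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077.

Müller A, Rüschendorf L (2001) On the optimal stopping values induced by general dependence structures. *J. Appl. Probab.* 38.

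Witsenhausen HS (1975) On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

Wu L (2000) A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36.

---

# E-Companion: Proofs

## EC.1. Proof of Proposition 1

Let $\|\cdot\|$ be the $L^2$ norm. Write $C_t=\min\{P_t,v\}$, $w=b-a$, $Z_t=z_{T-t}(P_t)$, $\bar z=\mathbb EZ_t$, and $\beta=w\|Z_t\|$. Schedule functions are evaluated at $s=T-t$, and primes denote derivatives in $s$. We must show that $\mathbb EC_\tau\le\mathbb E\min\{P,b(T)\}$.

The function $\bar z$ is continuous, and it is positive because $a<\bar v$. It is therefore bounded away from zero. Also,

$$
\beta^2=2\int_a^b(y-a)\bar H(y)\,dy,\qquad w\bar z=\int_a^b\bar H(y)\,dy .
$$

Thus $\beta$ is absolutely continuous, and $\beta\beta'=w\bar z|a'|-w\bar H(b)|b'|$ almost everywhere. Condition (1) now gives (3).

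*Step 1: A bounded purchase rate.* Fix $\varepsilon\in(0,1)$ and put $\zeta_t=\max\{Z_t,\varepsilon\}$. Replace the purchase rate, which equals $\gamma(1-Z_t)/Z_t$, by the bounded rate $r_t=\gamma(1-\zeta_t)/\zeta_t$. Given the price path, the probability of not having bought by time $t$ is

$$
S_t=Z_0\exp\Big(-\int_0^tr_{t'}\,dt'\Big).
$$

Let $u_t=\mathbb E[S_t\mid X_t]$. The expected cost of the modified policy is $K_T+\mathbb E[u_TC_T]$, where

$$
K_t=\mathbb E[(1-Z_0)C_0]+\int_0^t\mathbb E[r_{t'}u_{t'}C_{t'}]\,dt' .
$$

Moreover, $\mathbb Eu_t$ is Lipschitz, with derivative $-\mathbb E[r_tu_t]$ almost everywhere.

*Step 2: An energy inequality.* For $\Delta>0$, the Markov property gives

$$
0\le u_t\le\mathbb E[S_{t-\Delta}\mid X_t]=\mathbb E[u_{t-\Delta}\mid X_t].
$$

Hence $\|u_t\|$ is non-increasing. It is positive because $\mathbb ES_t>0$. Assumption 1(ii) gives

$$
\big\|\mathbb E[u_{t-\Delta}\mid X_t]\big\|^2\le\|u_{t-\Delta}\|^2-(1-e^{-2\lambda\Delta})\operatorname{Var}u_{t-\Delta}.
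$$

Almost every $t$ is both a differentiability point of $\|u_t\|^2$ and a Lebesgue point of the $L^2$-valued map $t\mapsto r_tS_t$. At such a $t$, we have $S_{t-\Delta}=(1+\Delta r_t)S_t+o(\Delta)$ in $L^2$. The left side of the last display is then $\|u_t\|^2+2\Delta\,\mathbb E[r_tu_t^2]+o(\Delta)$. Letting $\Delta\downarrow0$ yields

$$
\tfrac12\tfrac{d}{dt}\|u_t\|^2\le-\lambda\operatorname{Var}u_t-\mathbb E[r_tu_t^2]. \tag{EC.1}
$$

*Step 3: A potential.* Define

$$
\Psi_t=K_t+a\,\mathbb Eu_t+\beta\,\|u_t\| .
$$

Since $u_0=Z_0$,

$$
\Psi_0=\mathbb E\big[(1-Z_0)C_0+Z_0(a+wZ_0)\big]=\mathbb E\min\{P,b(T)\}.
$$

Since $b(0)=\bar v$, we have $C_T\le a+wZ_T$ almost surely. By the Cauchy–Schwarz inequality, the expected cost is at most $\Psi_T$.

All ingredients of $\Psi$ are absolutely continuous except possibly $\|u_t\|$, which is non-increasing and has a positive coefficient. Therefore $\Psi_T-\Psi_0\le\int_0^T\frac{d\Psi}{dt}\,dt$.

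Fix $t$ and drop the subscript. Put $\kappa=\|u\|/\|Z\|$ and $U=u/\kappa$, so that $\|U\|=\|Z\|$. Put $\delta=\mathbb EU-\bar z$. On $\{r>0\}$, we have $C-a\le w\zeta$. Using (3) and (EC.1),

$$
\frac{d\Psi}{dt}\le\kappa w\,B,\qquad
B:=\mathbb E[rU(\zeta-U)]+\frac{|a'|}{w}\,\delta+\lambda(\operatorname{Var}Z-\operatorname{Var}U).
$$

Because $\|U\|=\|Z\|$, we have $\operatorname{Var}Z-\operatorname{Var}U=2\bar z\delta+\delta^2$. The definition of $\gamma$ then gives

$$
B=\mathbb E[rU(\zeta-U)]+\gamma\delta+\lambda\delta^2 .
$$

Subtract $\frac\gamma2(\mathbb EU^2-\mathbb EZ^2)=0$ and use the identity

$$
\frac{(1-\zeta)U(\zeta-U)}{\zeta}+U-\frac{U^2}{2}=\zeta-\frac{\zeta^2}{2}-\frac{(2-\zeta)(U-\zeta)^2}{2\zeta}.
$$

The result is

$$
B=\lambda\delta^2-\frac\gamma2\,\mathbb E\frac{(2-\zeta)(U-\zeta)^2}{\zeta}+\gamma\,\mathbb E\Big[\zeta-\frac{\zeta^2}2-Z+\frac{Z^2}2\Big].
$$

The last term is at most $\gamma\varepsilon$. For the middle term, use $2-\zeta\ge1$, $\gamma\ge2\lambda\bar z$, and the Cauchy–Schwarz bound $\mathbb E[(U-\zeta)^2/\zeta]\ge(\mathbb EU-\mathbb E\zeta)^2/\mathbb E\zeta$. We obtain

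$$
B\le\lambda\Big[(\mathbb EU-\bar z)^2-\frac{\bar z}{\mathbb E\zeta}(\mathbb EU-\mathbb E\zeta)^2\Big]+\gamma\varepsilon\le\Big(2\lambda+\frac{\lambda}{\bar z}+\gamma\Big)\varepsilon .
$$

The second inequality holds because $0\le\mathbb E\zeta-\bar z\le\varepsilon$ and all three means lie in $[0,1]$. Since $\kappa\le1/\bar z$, it follows that $\Psi_T\le\Psi_0+O(\varepsilon)$.

*Step 4: Removing the truncation.* Use the same private randomization for every $\varepsilon$. As $\varepsilon\downarrow0$, the integrated rates increase to those of the band policy. The purchase times therefore decrease to $\tau$. Right-continuity and bounded convergence give $\mathbb EC_\tau\le\Psi_0$. ∎

## EC.2. Proof of Lemma 1

Fix $b\in(p_L,q]$. Let $Y=(b-P)^+$ be the discount relative to $b$, and let $\ell=b-p_L$. Write $F(y)=\mathbb P(Y\le y)$ and $\bar F=1-F$, so that $F(0)=\bar H(b)\ge3/4$.

On $(0,\ell)$, the variable $Y$ has the positive log-concave density $f(y)=h(b-y)$. Thus $f$ is bounded and locally Lipschitz, $\bar F$ is log-concave, and $f/\bar F$ is non-decreasing (Bagnoli and Bergstrom 2005). Define

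$$
M_j(y)=\int_0^yx^jf(x)\,dx,\qquad \nu=M_2-M_1^2,\qquad I(y)=\int_0^yF=yF-M_1,
$$

and let $R(y)=Q(b-y,b)=\operatorname{Var}(\min\{Y,y\})/y$.

This variance equals $\nu+y^2F\bar F-2yM_1\bar F$ and has derivative $2\bar FI$. Also, $\nu'=y^2f\,(1-2M_1/y)$. Hence, on $(0,\ell)$,

$$
R'=F\bar F-\frac{\nu}{y^2},\qquad R''=-\frac{2fI}{y}+\frac{2\nu}{y^3}. \tag{EC.2}
$$

*Step 1: If $R'(y)\ge0$, then $R''(y)<0$.* Suppose that both derivatives are nonnegative at $y$. Since $I\ge3y/4$,

$$
\tfrac34y^3f(y)\le y^2f(y)I(y)\le\nu(y)\le y^2\bar F(y).
$$

Thus $f(y)/\bar F(y)\le4/(3y)$.

Let $-k$ be a supergradient of $\log f$ at $y$, so that $f(x)\le f(y)e^{-k(x-y)}$ on $(0,\ell)$. If $k>0$, integration gives $\bar F(y)\le f(y)/k$. In all cases, therefore, $k\le4/(3y)$. For $0<\xi\le1$,

$$
f(\xi y)\le f(y)\,e^{4(1-\xi)/3}\le f(y)\,\xi^{-4/3}.
$$

It follows that $\nu(y)\le M_2(y)\le\frac35y^3f(y)$, a contradiction.

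Now $R'(0+)=F(0)\bar F(0)>0$ and $R'(\ell-)=-\nu(\ell)/\ell^2<0$. Beyond $\ell$, the function $R$ is decreasing. By Step 1, $R$ has a unique maximizer $d\in(0,\ell)$, and $R''<0$ on $(0,d]$. Set $a^*(b)=b-d$.

*Step 2: Part (ii).* For $0<y<d$, write

$$
\alpha(y):=\alpha_b(b-y)=-\frac{R''(y)}{2F(0)f(y)} .
$$

This is positive by Step 1. Let $G=\int_0^yM_0=yM_0-M_1=I-yF(0)$. By (EC.2), the inequality $\alpha\le1$ is equivalent to $y^2fG\le\nu$.

We first show that $(f'/f)\,G\le M_0$ wherever $f'$ exists. This is clear if $k:=f'(y)/f(y)\le0$. Otherwise, $f'\ge kf$ almost everywhere on $(0,y)$. Integrating once gives $f\ge kM_0$, and integrating again gives $M_0\ge kG$.

Since $M_0\le1/4$, we have almost everywhere

$$
(y^2fG)'=y^2f\Big[3M_0-\frac{2M_1}{y}+\frac{f'}{f}G\Big]\le y^2f\Big[4M_0-\frac{2M_1}{y}\Big]\le\nu' .
$$

Both $y^2fG$ and $\nu$ vanish at zero, so $y^2fG\le\nu$.

*Step 3: Monotonicity of $a^*$.* By (EC.2), $a^*(b)$ is the unique zero in $(p_L,b)$ of

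$$
\Omega(a,b)=\bar H(a)\big(1-\bar H(a)\big)-\operatorname{Var}W,\qquad W=\frac{b-P}{b-a}\,\mathbf 1\{a<P<b\}.
$$

The function $\Omega$ is continuously differentiable on $\{p_L<a<b\le q\}$. At the zero, $\partial_a\Omega=-R''(d)>0$.

Let $A$ have the law of $W$ given $a<P<b$, and let $m=\mathbb EA$. At the zero, differentiation gives

$$
\partial_b\operatorname{Var}W=\frac{2M_0(d)}{d}\Big(\mathbb E[A(1-A)]-M_0(d)\,m(1-m)\Big).
$$

We show that this is nonnegative. The variable $A$ has a log-concave density on $(0,1)$. Take an independent copy $A'$, and put $N=(A+A')/2$ and $D=(A-A')/2$. Given $N$, the density of $D$ is symmetric and log-concave on $\{|D|\le\min\{N,1-N\}\}$. It is thus non-increasing in $|D|$, which gives

$$
\mathbb E[D^2\mid N]\le\tfrac13\min\{N,1-N\}^2\le\tfrac13N(1-N).
$$

We have $\mathbb ED^2=\frac12\operatorname{Var}A$ and $\mathbb E[N(1-N)]=m(1-m)-\frac12\operatorname{Var}A$. Taking expectations therefore gives $\operatorname{Var}A\le m(1-m)/2$, or equivalently $\mathbb E[A(1-A)]\ge m(1-m)/2$.

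Since $M_0\le1/4$, it follows that $\partial_b\Omega\le0$ at the zero. By the implicit function theorem, $a^*$ has a continuous nonnegative derivative on $(p_L,q]$. ∎

The adversary requires one further inequality.

**Lemma EC.1.** *In the notation above, $fI\ge F\bar F$ on $[d,\ell)$.*

*Proof.* Let $\Pi=(f/\bar F)(I/F)$, which is continuous. From $R'(d)=0$, $R''(d)<0$, and (EC.2), we get $\Pi(d)>1$.

The first factor of $\Pi$ is non-decreasing. The second has derivative $1-\Pi\bar F/F$, which is positive wherever $\Pi\le1$. Thus $\Pi$ is non-decreasing on every interval on which $\Pi\le1$, and it cannot fall below $1$ after $d$. ∎

## EC.3. Proof of Lemma 2

At each $t$, use the notation of Section EC.2 with $b=b_t$, and set $\alpha(y)=0$ for $y\ge d$. A state $x<x_t$ corresponds to the discount $y=b_t-p(x)$, with $x=\bar F(y)$.

*Step 1: The process is well defined.* By Lemma 1(ii), $0\le k_t\le1$. The total jump rate $\Lambda_t(x)=2\lambda\int_0^1k_t(x,x')\,dx'$ is therefore at most $2\lambda$. Since $k_t(x,x')+k_t(x',x)=1$,

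$$
J_t(x)=\int_0^x\big(2\lambda-2\Lambda_t(x')\big)\,dx',\qquad J_t(0)=J_t(1)=0 .
$$

Thus $J_t$ is uniformly Lipschitz in $x$, and its flow $\chi_{t,t'}$ is a bi-Lipschitz bijection of $(0,1)$. These data define a piecewise-deterministic Markov process (Davis 1984).

For $y<d$, we have $2F(0)\int_y^d\alpha f=R'(y)$. In particular, $2\int_0^d\alpha f=x_t$. Substituting into the definition of $J_t$ and using (EC.2),

$$
J_t(x)=\begin{cases}-2\lambda(1-x)(x-x_t),&x\ge x_t,\\-2\lambda\,\nu(y)/y^2,&0<y<d,\\-2\lambda F(y)\bar F(y),&y\ge d.\end{cases} \tag{EC.3}
$$

The state is therefore non-increasing between jumps. Since $p(\cdot)$ is left-continuous, the price path is right-continuous.

*Step 2: Marginal and mixing rate.* Define operators on $L^2(0,1)$ by

$$
\mathsf U_{t,t'}\varphi=(\chi_{t,t'}')^{1/2}\,\varphi\circ\chi_{t,t'},\qquad
\mathsf K_t\varphi(x)=\int_0^1k_t(x,x')\varphi(x')\,dx' .
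$$

Each $\mathsf U_{t,t'}$ is unitary, and $\mathsf U_{0,t}\mathsf U_{t,t'}=\mathsf U_{0,t'}$. Also, $2\langle\mathsf K_t\varphi,\varphi\rangle=(\int\varphi)^2$.

For almost every $x$, the derivative $\chi'_{t,t'}(x)$ is the exponential of the integral of $2\lambda-2\Lambda$ along the flow. The probability of no jump in $[t,t']$ is thus $e^{-\lambda(t'-t)}\chi'_{t,t'}(x)^{1/2}$.

Fix $t'$ and a bounded $\varphi$, and let $\varphi_t(x)=\mathbb E[\varphi(X_{t'})\mid X_t=x]$. Conditioning on the first jump gives

$$
\varphi_t=e^{-\lambda(t'-t)}\mathsf U_{t,t'}\varphi+2\lambda\int_t^{t'}e^{-\lambda(\rho-t)}\,\mathsf U_{t,\rho}\mathsf K_\rho\varphi_\rho\,d\rho .
$$

Hence $e^{-\lambda t}\mathsf U_{0,t}\varphi_t$ is absolutely continuous in $L^2$, with derivative $-2\lambda e^{-\lambda t}\mathsf U_{0,t}\mathsf K_t\varphi_t$. Differentiating its squared norm yields

$$
\frac{d}{dt}\|\varphi_t\|^2=2\lambda\Big(\|\varphi_t\|^2-\Big(\int\varphi_t\Big)^2\Big). \tag{EC.4}
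$$

In particular, $\|\varphi_t\|\le\|\varphi\|$. Applying this to $1+\epsilon\varphi$ for small $\epsilon$ of both signs shows that $\int\varphi_t=\int\varphi$. So every $X_t$ is uniform, and $P_t\sim H$.

Equation (EC.4) now gives $\operatorname{Var}\varphi_t=e^{-2\lambda(t'-t)}\operatorname{Var}\varphi$. This extends to all of $L^2$ by density, and Assumption 1(ii) follows from the Cauchy–Schwarz inequality.

*Step 3: The submartingale.* Let $\hat P_t=\min\{P_t,b_t\}$. This process is absolutely continuous between jumps. Since $X_t$ is uniform, the times at which $X_t=x_t$ almost surely form a null set. We compute the drift of $\hat P$ at all other states.

Suppose that $x>x_t$. Between jumps, $\hat P_t=b_t$ rises at rate $\lambda R(d)/F(0)$ by (2). Jumps into the band contribute

$$
-2\lambda\int_0^dy\,\alpha(y)f(y)\,dy=\frac{\lambda}{F(0)}\int_0^dyR''(y)\,dy=-\frac{\lambda R(d)}{F(0)},
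$$

where we used $R'(d)=0$ and $R(0+)=0$. The drift is zero.

Suppose that $x<x_t$. The flow contributes $J_t(x)/f(y)$. All jumps go upward, and they contribute

$$
2\lambda\big[\mathbb E(y-Y)^+-\alpha(y)F(0)y\big]=2\lambda\big[I(y)-\alpha(y)F(0)y\big].
$$

By (EC.3), the total drift multiplied by $f(y)/(2\lambda)$ is

$$
-\frac{\nu}{y^2}+fI+\frac{yR''}{2}=0\quad\text{if }y<d,\qquad\qquad fI-F\bar F\ge0\quad\text{if }y\ge d .
$$

The equality is (EC.2), and the inequality is Lemma EC.1. These relations also show that $|J_t|/f\le2\lambda I$, so all contributions are bounded.

Compensating the jumps now writes $\hat P$ as a martingale plus a non-decreasing process. Since $b_t\le v$, optional stopping gives, for every stopping time $\tau\le T$,

$$
\mathbb E\min\{P_\tau,v\}\ge\mathbb E\hat P_\tau\ge\mathbb E\hat P_0=\mathbb E\min\{P,b^*(T+s_0)\}.\qquad∎
$$

## EC.4. Proof of Theorem 1

The function $y\mapsto Q(a^*(y),y)$ is continuous and positive on $(p_L,\bar v]$, and $\bar H>0$ on $(p_L,\bar v)$. Hence $\sigma$ is finite and strictly decreasing on $(p_L,\bar v]$.

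For $y\le q$, we have $\bar H(y)\ge3/4$ and $Q(a^*(y),y)\le\mathbb E(y-P)^+\le y-p_L$. Therefore $\sigma(x)\to\infty$ as $x\downarrow p_L$, and $b^*$ is defined on $[0,\infty)$.

The function $b^*$ is continuous, decreasing, and locally Lipschitz on $(0,\infty)$. It is thus absolutely continuous on $[0,T]$, and it satisfies (1) with equality. The function $a^*\circ b^*$ is constant on $[0,s_0]$. After $s_0$, the derivative of $b^*$ is bounded, so Lemma 1(i) shows that $a^*\circ b^*$ is non-increasing and Lipschitz on $[0,T]$.

The schedule is therefore admissible. Proposition 1 gives $V(T)\le\underline V(T)$, and Lemma 2 gives $\overline V(T)\le V(T+s_0)$. If $q=\bar v$, then $s_0=\sigma(\bar v)=0$. ∎

## EC.5. Proof of Proposition 2

Let $L(b)=\mathbb E(b-P)^+$, and let $x^*$ attain the maximum that defines $\eta^*$.

*Step 1: Comparing the two equations.* Fix $b\le q$ and use the notation of Section EC.2. By the Cauchy–Schwarz inequality, $(\mathbb E\min\{Y,y\})^2\le\bar F(0)\,\mathbb E[\min\{Y,y\}^2]$. Hence

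$$
\bar H(b)\cdot\frac1y\int_0^y2x\bar F(x)\,dx\ \le\ R(y)\ \le\ \frac1y\int_0^y2x\bar F(x)\,dx . \tag{EC.5}
$$

The quantity $\log\bar F(\eta^*y/2)-\log\bar F(y)$ is continuous in $y$. It tends to $0$ as $y\downarrow0$ and to $\infty$ as $y\uparrow\ell$. Choose $y$ at which it equals $x^*(1-\eta^*/2)$. For a suitable $c>0$, the function $g(x)=c\,e^{-x^*x/y}$ then agrees with $\bar F$ at both $\eta^*y/2$ and $y$.

By log-concavity, $\bar F\ge g$ between these two points and $\bar F\le g$ elsewhere on $[0,\infty)$. The function

$$
\omega(x)=\frac{2x}{y}\,\mathbf 1\{x<y\}-\eta^*
$$

has the same sign pattern as $\bar F-g$. Also, $\int_0^\infty\omega g=0$ by the definition of $\eta^*$. Thus $\int_0^\infty\omega\bar F\ge0$. Since $\int_0^\infty\bar F=L(b)$, inequality (EC.5) gives

$$
Q(a^*(b),b)\ge\eta^*\bar H(b)L(b).
$$

Consequently, $(b^*)'\le-\eta^*\lambda L(b^*)$ after time $s_0$.

*Step 2: Comparing the solutions.* We have $b^{\mathrm P}(0)\ge\mathbb E\min\{P,q\}=q-L(q)$. For $b\in[q-L(q),q]$,

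$$
L(b)\ge L(q)-\frac{q-b}4\ge\frac34L(q).
$$

So $b^*$ falls from $q$ to $q-L(q)$ within time $4/(3\eta^*\lambda)<9/(4\lambda)$. Since $L$ is Lipschitz, the comparison principle for scalar equations gives

$$
b^*\Big(T+s_0+\frac9{4\lambda}\Big)\le b^{\mathrm P}(\eta^*T).
$$

The first claim follows because $V\ge v-b^*$.

*Step 3: Sharpness.* Let $v=1$ and $\mathbb P(P\le p)=p^n$ on $[0,1]$, with $n\ge1$. Assumption 2 holds, and $L(b)=b^{n+1}/(n+1)$. By (EC.5) and scaling, $Q(a^*(b),b)/\bar H(b)\sim\eta_nL(b)$ as $b\downarrow0$, where

$$
\eta_n=(n+1)\max_{y>0}\frac1y\int_0^y2x\,\big((1-x)^+\big)^n\,dx\le\frac{n+1}{n}\,\eta^* .
$$

The inequality uses $((1-x)^+)^n\le e^{-nx}$.

Integrating the two differential equations gives

$$
b^*(T)^{-n}\sim\frac{n\,\eta_n\lambda T}{n+1},\qquad b^{\mathrm P}(T)^{-n}\sim\frac{n\lambda T}{n+1}.
$$

By Theorem 1, $1-\overline V(T+s)\ge1-V(T+s+s_0)\sim b^*(T)$. Choose $n$ with $\eta_n<\eta$. Then $1-\overline V(T+s)>b^{\mathrm P}(\eta T)=1-V^{\mathrm P}(\eta T)$ for all large $T$. ∎

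## EC.6. Proof of Proposition 3

Fix $\varepsilon\in(0,1)$ and put $\lambda_\varepsilon=(1+\varepsilon)\lambda$. With $s$ time left, write $\theta=\theta(s)$ and $\Gamma=[(1-\varepsilon)\theta,\theta]$. Start the price uniformly, and let it jump with the following symmetric rate density:

- $M$ between two prices on the same side of $\theta$;
- $\lambda_\varepsilon/\varepsilon$ between a price in $\Gamma$ and a price above $\theta$;
- zero otherwise.

Symmetry preserves the uniform law.

*Step 1: Mixing.* For a test function $\varphi$, let $m_1,\sigma_1^2$ and $m_2,\sigma_2^2$ be its conditional means and variances below and above $\theta$. Let $m_\Gamma$ be its mean on $\Gamma$. The Dirichlet form of $\varphi$ is at least

$$
M\theta^2\sigma_1^2+M(1-\theta)^2\sigma_2^2+\lambda_\varepsilon\theta(1-\theta)(m_\Gamma-m_2)^2,
$$

whereas

$$
\operatorname{Var}\varphi=\theta\sigma_1^2+(1-\theta)\sigma_2^2+\theta(1-\theta)(m_1-m_2)^2 .
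$$

Since $(m_1-m_\Gamma)^2\le\sigma_1^2/\varepsilon$,

$$
(m_1-m_2)^2\le(1+\varepsilon)(m_\Gamma-m_2)^2+(1+1/\varepsilon)\,\sigma_1^2/\varepsilon .
$$

The threshold stays in a compact subset of $(0,1)$. For large $M$, the Dirichlet form is therefore at least $\lambda\operatorname{Var}\varphi$ at all times. By the backward equation, the transition operators contract variances at rate $2\lambda$, so Assumption 1 holds.

*Step 2: The expected price.* Given that no purchase has occurred, the price is uniform on $(\theta,1]$. A purchase then occurs at rate $\lambda_\varepsilon\theta+|\theta'|/(1-\theta)$, at a price in $\Gamma$. Charge exactly $\theta$ for each such purchase. The true expected price is at least $1-\varepsilon$ times the expected charge.

Let $W(s)$ be the expected charge of an agent that has not bought with $s$ time left. Then

$$
W'=\Big(\lambda_\varepsilon\theta-\frac{\theta'}{1-\theta}\Big)(\theta-W),\qquad W(0)=\frac{1+\theta(0)}2 .
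$$

The total expected charge is $D(T)$, where $D=\theta^2/2+(1-\theta)W$. Differentiating gives

$$
D'=-\lambda_\varepsilon\,\theta\Big(D-\theta+\frac{\theta^2}2\Big),\qquad D(0)=\frac12 .
$$

If the expression in parentheses is positive, then $\theta<2D$. In all cases, therefore, $D'\ge-\lambda_\varepsilon(D^2/4+4D^3)$.

Compare solutions and let $\varepsilon\downarrow0$. The worst-case expected price is at least $D_0(T)$, where

$$
D_0'=-\lambda\big(D_0^2/4+4D_0^3\big),\qquad D_0(0)=\tfrac12 .
$$

This function does not depend on $\theta$. It decreases to zero, and $(1/D_0)'=\lambda(1/4+4D_0)\to\lambda/4$. Hence $D_0(T)\sim4/(\lambda T)$. ∎
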